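\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\att}{\rightarrowtail}
\newcommand{\LFP}{\mathsf{LFP}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lang}{\mathcal{L}}
\DeclareMathOperator{\Int}{Int}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\br}[1]{\llbracket #1\rrbracket}
\newcommand{\op}[1]{\langle #1\rangle}
\newcommand{\ourparagraph}[1]{\medskip\noindent\textit{#1}}
\newenvironment{ap}[1]{\par\medskip\noindent{\scshape #1.} }{\hfill$\dashv$\par\medskip}

\title{Argument-based Belief and Attack:\\ A Complete Logic of Topological Argumentation Models}
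\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the topological argumentation models of Shi, Smets and Vel\'azquez-Quesada, arguments are open sets and beliefs are read off the grounded extension of an attack relation. We give a finite system of axiom schemes for a language that expresses evidence, grounded belief, fully grounded belief and the attack relation itself. The system is sound and complete, has the finite model property, and is PSPACE-complete. It is strongly complete for sets of formulas with finitely many attack subformulas, and so for the whole attack-free language. Without that restriction compactness fails, and we characterize the satisfiable sets exactly. The results do not depend on the choice of grounded semantics: in every model, skeptical acceptance under complete, preferred, stable, semi-stable, stage, ideal and eager semantics coincides with grounded acceptance. We also show that the system originally proposed for grounded belief alone is incomplete, and that strengthening two of its axioms makes it strongly complete.
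\end{abstract}

%****************************************************************
\section{Introduction}
%****************************************************************

An agent whose evidence is inconsistent has to decide which part of it to rely on, and logics of evidence-based belief differ in how they model this decision. In \cite{BP11} she looks at all maximally consistent bodies of evidence. In the topological setting of \cite{BBOS16} she relies on the combined evidence that nothing else contradicts. Shi, Smets and Vel\'azquez-Quesada \cite{SSV17} let conflicting open sets attack one another, and use the grounded semantics of Dung \cite{Dung95} to select those that survive. The resulting \emph{grounded belief} is consistent but need not be closed under conjunction. The main theorem of \cite{SSV17} states that the system ABBS, which is the monotonic modal logic EMND45, is sound and strongly complete for a language whose only modality is grounded belief.

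The framework has since grown in several ways. The work in \cite{SSV18} gives a complete system for infallible knowledge, factive combined evidence and correctly grounded belief (see also \cite{Shi18}), and \cite{Shi21} applies the setting to the analysis of knowledge. A second doxastic notion, \emph{fully grounded belief}, which is closed under conjunction, is studied in \cite{SSV23}. As far as we know, no axiomatization has been given of the two notions of belief together, nor of their interaction with the attack relation that generates them. Attack does appear in the modal logics of \cite{Grossi10,GH14}, but there arguments are unstructured points. In \cite{Grossi10} the grounded extension is captured with the modal $\mu$-calculus.

The present paper proves a completeness theorem for a language containing the evidence modalities, both notions of belief and a connective for attack (Theorem \ref{thm:main}). Although belief is defined from attack by a least fixed point, no induction rule is needed. One axiom connects the two: an argument is not believed if the weakest argument against it attacks it. Completeness is strong as long as only finitely many attack subformulas are involved. For arbitrary sets of formulas there is exactly one further obstacle to satisfiability, a certain kind of infinite chain of attacks. We also obtain the finite model property, the exact complexity of the logic, and completeness over individual spaces such as the rationals and, with a connectedness axiom, the real line.

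Behind these results is a structural fact about the attack graphs of \cite{SSV17}. Their preferred extensions are always stable, and always intersect in the grounded extension (Theorem \ref{thm:collapse}). This was known for symmetric irreflexive attack graphs \cite{CDM05} and for uncontroversial ones \cite{Dung95}, but ours may be asymmetric, infinite and full of odd cycles. Consequently a single system is complete for skeptical belief under eight argumentation semantics.

Finally, the completeness half of the main theorem of \cite{SSV17} needs a correction: the formula $\B p\wedge\B q\to\B(p\wedge\B q)$ is valid but not derivable in ABBS. We prove that stronger forms of the two introspection axioms close the gap (Theorem \ref{thm:abbs}).

\ourparagraph{Outline.} Section \ref{sec:prelim} fixes the models and collects the results we quote. Section \ref{sec:models} compares the argumentation semantics and shows how to build models with prescribed attacks and beliefs. Section \ref{sec:logic} contains the completeness theorems, and Section \ref{sec:compact} shows that their restriction on premises cannot be dropped. Section \ref{sec:conclusion} lists some open questions. Proofs not given in the text are in the Appendix.

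%****************************************************************
\section{Preliminaries}\label{sec:prelim}
%****************************************************************

For an open set $t$ of a non-empty topological space $(X,\tau)$, let $t^*:=\Int(X\setminus t)$. This is the largest open disjoint from $t$, that is, the weakest argument against $t$. The operation $^*$ reverses inclusions, $t\subseteq t^{**}$, and $t^{***}=t^*$.

\ourparagraph{Topological Argumentation Models} We write $s\att t$ for ``$s$ attacks $t$''.

\begin{dfn}[Topological argumentation model \cite{SSV17}]\label{def:model}
An \emph{attack relation} on a space $(X,\tau)$ is a relation ${\att}\subseteq\tau\times\tau$ such that, for all opens $s,t,t'$:
\begin{enumerate}
\item $s\cap t=\emptyset$ if and only if $s\att t$ or $t\att s$;
\item if $s\att t$ and $t'\subseteq t$, then $s\att t'$;
\item if $t\neq\emptyset$, then $t\att\emptyset$ and not $\emptyset\att t$.
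\end{enumerate}
A \emph{topological argumentation model}, or just \emph{model}, is a tuple $\mathcal{M}=(X,\tau,\att,V)$ consisting of a space, an attack relation and a valuation $V:\mathsf{Prop}\to 2^X$.\footnote{The models of \cite{SSV17} also list a family $E_0$ of pieces of evidence generating $\tau$. No truth condition depends on it, and one may take $E_0=\tau\setminus\set{\emptyset}$. In results about complexity and about fixed spaces, $\mathsf{Prop}$ is countably infinite.}
\end{dfn}

Note that $X$ has no attackers.

\ourparagraph{Argumentation Semantics} A family $E\subseteq\tau$ \emph{attacks} $t$ if one of its members does, and \emph{defends} $t$ if it attacks every attacker of $t$. Let $d(E)$ be the family of opens that $E$ defends. The \emph{grounded extension} $\LFP$ is the least fixed point of the monotone map $d$. A family is \emph{conflict-free} if it attacks none of its members. In our models this says that any two members, equal or not, intersect. The \emph{range} of $E$ consists of its members and the opens it attacks.

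A conflict-free $E$ is \emph{admissible} if $E\subseteq d(E)$, \emph{complete} if $E=d(E)$, and \emph{stable} if its range is $\tau$. The \emph{preferred} extensions are the maximal admissible families. The \emph{semi-stable} and the \emph{stage} extensions are those with maximal range among, respectively, the complete and the conflict-free families. The \emph{ideal} and the \emph{eager} extension are the largest admissible families included in, respectively, all preferred and all semi-stable extensions (see \cite{BCG11,Cam07}). The following holds for finite and infinite attack graphs alike.

\begin{fact}[\cite{Dung95}]\label{fact:dung}
Every admissible family is included in a preferred extension. Stable extensions are preferred, preferred extensions are complete, and $\LFP$ is the least complete extension.
\end{fact}

\begin{dfn}[Grounded and fully grounded belief \cite{SSV17,SSV23}]\label{def:belief}
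The agent has a \emph{grounded belief} in $P\subseteq X$ if some $g\in\LFP$ is included in $P$. She has a \emph{fully grounded belief} in $P$ if for every $g\in\LFP$ there is $g'\in\LFP$ with $g'\subseteq g\cap P$.
\end{dfn}

\ourparagraph{The Logic of Evidence} As in \cite{BBOS16}, the global modality $\forall$ stands for infallible knowledge and the interior modality $\Box$ for factive combined evidence. The system S4U consists of the tautologies, the S5 axioms for $\forall$, the S4 axioms for $\Box$ and $\forall\varphi\to\Box\varphi$, with modus ponens and necessitation.

\begin{fact}\label{fact:s4u}
Consider the language with $\forall$ and $\Box$ only.
\begin{enumerate}
\item S4U is sound and strongly complete for topological spaces, and complete for finite spaces \cite{GP92,She99}. Its satisfiability problem is PSPACE-complete \cite{Lad77,ABM00}.
\item With countably many atoms, S4U is strongly complete over each zero-dimensional metric space without isolated points \cite[Corollary 5.15]{GH19}.
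\item For $n\geq1$, the formulas valid on $\mathbb{R}^n$ are the theorems of S4U extended with the scheme $\mathrm{Con}$: $\forall(\Box\varphi\vee\Box\neg\varphi)\to\forall\varphi\vee\forall\neg\varphi$ \cite{She99}.
\end{enumerate}
\end{fact}

%****************************************************************
\section{The Structure of Topological Argumentation Models}\label{sec:models}
%****************************************************************

\subsection{From Grounded Semantics to the Other Semantics}

We start with a closure property. For $E=\LFP$, upward closure is \cite[Proposition 3.1]{SSV17}, and the proof adapts an argument from the appendix of that paper.

\begin{pro}\label{pro:closure}
Let $E$ be a complete extension and $t$ an open. Then $E$ attacks $t$ if and only if $t^*\in E$. Moreover, $t\in E$ if and only if some member of $E$ is disjoint from $t^*$. In particular, $E$ is closed upwards, and $t\in E$ if and only if $t^{**}\in E$.
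\end{pro}

So the agent has a grounded belief in $P$ exactly when $\Int P\in\LFP$. She has a fully grounded belief in $P$ exactly when $g\cap\Int P\in\LFP$ for all $g\in\LFP$.

In a general attack graph, defending an argument may take a different reply for each attacker. Here all attackers of $t$ lie inside $t^*$, so a single attack on $t^*$ answers them all. This suggests the following notion.

\begin{dfn}[Defense chain]
A \emph{defense chain} for $t_0$ is a sequence of opens $t_0,t_1,t_2,\ldots$, not necessarily distinct, such that $t_{n+1}\att t_n^*$ for all $n$.
\end{dfn}

\begin{theorem}\label{thm:collapse}
In every model:
\begin{enumerate}
\item the preferred, stable, semi-stable and stage extensions are the same;
\item for every open $t$, the following are equivalent: $t^*\notin\LFP$; there is a defense chain for $t$; $t$ belongs to some preferred extension;
\item for each of the grounded, complete, preferred, stable, semi-stable, stage, ideal and eager semantics, the intersection of all its extensions is $\LFP$.
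\end{enumerate}
\end{theorem}

\begin{example}
The failure of closure under conjunction is illustrated in \cite{SSV17} on the discrete space $X=\set{1,2,3}$. Distinct singletons attack each other, $\set{1,2}\att\set{3}$, $\set{2,3}\att\set{1}$, and $\set{2}$ and $\set{1,3}$ attack each other. Here $\LFP=\set{\set{1,2},\set{2,3},X}$. There are two preferred extensions, $\LFP\cup\set{\set{2}}$ and $\LFP\cup\set{\set{1,3}}$. Both are stable, and they intersect in $\LFP$.
\end{example}

\subsection{From Blueprints to Models}

A set of formulas describes only the definable opens, whereas $\LFP$ depends on all of them. For completeness we must therefore extend a partial description to an attack relation on the whole topology while controlling the least fixed point.

\begin{dfn}[Blueprint]\label{def:blueprint}
Let $(X,\tau)$ be a space and let $H\subseteq D\subseteq\tau$ both contain $X$ and be closed under $^*$. Let $R\subseteq H\times H$ satisfy conditions 1--3 of Definition \ref{def:model} for opens in $H$, and let $G,F\subseteq D$ both contain $X$. For $s,t\in\tau$ put
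\[
s\preceq t\quad\text{iff}\quad s\cap f\cap t^*=\emptyset\ \text{ for some finite intersection $f$ of members of $F$.}
\]
The tuple $(D,H,R,G,F)$ is a \emph{blueprint} if:
\begin{itemize}
\item[(P1)] for $u\in D$: if $g\preceq u$ for some $g\in G$ then $u\in G$, and if $X\preceq u$ then $u\in F$;
\item[(P2)] if $g\in G$ then $g^*\notin G$;
\item[(P3)] there is no sequence $h_0,h_1,\ldots$ in $H$ with $h_0^*\in G$ and $h_{n+1}\mathrel{R}h_n^*$ for all $n$.
\end{itemize}
An open $e$ \emph{splits} $D$ if both $e$ and $e^*$ meet every non-empty finite intersection of members of $D$.
\end{dfn}

The families $G$ and $F$ list the intended grounded and fully grounded beliefs, and $R$ lists the intended attacks. A splitting open guarantees a supply of arguments about which the blueprint says nothing.

\begin{theorem}\label{thm:rep}
Let $(D,H,R,G,F)$ be a blueprint on $(X,\tau)$ and suppose that some open splits $D$. Then there is an attack relation on $(X,\tau)$ whose restriction to $H$ is $R$, and for which the grounded beliefs in $D$ are exactly the members of $G$ and the fully grounded beliefs in $D$ are exactly the members of $F$.
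\end{theorem}

The construction starts from that of \cite[Lemmas 4.1 and 4.2]{SSV17}, where a non-empty open attacks every disjoint open outside the intended extension. There the accepted arguments have no attackers. Here $R$ may prescribe attacks on them, and we use ordinal ranks to make sure that they are eventually defended.

A splitting open can always be obtained by changing the space. The \emph{double} of a space $W$ is $W\times\set{0,1}$, with $\set{0,1}$ discrete. The map $u\mapsto u\times\set{0,1}$ is injective and commutes with the Boolean operations and with interior. It therefore carries a blueprint on $W$ to a blueprint on the double, and $W\times\set{0}$ splits the image of $D$.

%****************************************************************
\section{The Logic of Belief and Attack}\label{sec:logic}
%****************************************************************

\begin{dfn}[Language]
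The language $\Lang$ is given by
\[
\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall\varphi\mid\Box\varphi\mid\B\varphi\mid\F\varphi\mid\varphi\rhd\varphi
\qquad(p\in\mathsf{Prop}).
\]
We abbreviate $\exists\varphi:=\neg\forall\neg\varphi$ and $\varphi^*:=\Box\neg\Box\varphi$, with $^*$ binding most tightly. Formulas of the form $\varphi\rhd\psi$ are \emph{attack formulas}. These and the formulas $\B\varphi$ and $\F\varphi$ are called \emph{basic}.
\end{dfn}

\begin{dfn}[Semantics]
Write $\br{\varphi}$ for the set of points of $\mathcal{M}$ at which $\varphi$ is true. Atoms and Boolean connectives have their standard clauses, and
\begin{center}
\begin{tabular}{l@{\quad iff\quad}l}
$\mathcal{M},x\models\forall\varphi$ & $\br{\varphi}=X$\\
$\mathcal{M},x\models\Box\varphi$ & $x\in\Int\br{\varphi}$\\
$\mathcal{M},x\models\B\varphi$ & the agent has a grounded belief in $\br{\varphi}$\\
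$\mathcal{M},x\models\F\varphi$ & the agent has a fully grounded belief in $\br{\varphi}$\\
$\mathcal{M},x\models\varphi\rhd\psi$ & $\Int\br{\varphi}\att\Int\br{\psi}$
\end{tabular}
\end{center}
We write $\Phi\models\varphi$ if $\varphi$ is true at every point of every model at which all of $\Phi$ is true.
\end{dfn}

Thus $\varphi\rhd\psi$ says that the weakest argument for $\varphi$ attacks every argument for $\psi$, and $\br{\varphi^*}=(\Int\br{\varphi})^*$. Several other notions are definable. The evidence-based belief of \cite{BBOS16}, which asks that $\Int\br{\varphi}$ be dense, is $\forall\varphi^{**}$. The correctly grounded belief of \cite{SSV18}, which asks for an argument for $\varphi$ in $\LFP$ containing the actual world, is $\Box\varphi\wedge\B\varphi$. By Theorem \ref{thm:collapse}, credulous belief (some preferred extension contains an argument for $\varphi$) is $\neg\B\varphi^*$. On the other hand, none of $\rhd$, $\B$ and $\F$ is definable from the remaining operators.

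\begin{example}
Let $W=\set{1,2}$ be discrete, $D=H=2^W$ and $U=\set{\set{1},W}$. Let $R_{ij}$ consist of $(\set{i},\set{j})$ and all pairs $(h,\emptyset)$. Each of the following choices of $(R,G,F)$ gives a blueprint:
\[
(R_{21},\set{W},\set{W}),\qquad(R_{12},\set{W},\set{W}),\qquad(R_{12},U,\set{W}),\qquad(R_{12},U,U).
\]
Apply Theorem \ref{thm:rep} on the double, and let every atom denote $\set{1}\times\set{0,1}$. All truth sets are then doubles of members of $D$. Consecutive models disagree on $p\rhd\neg p$, on $\B p$ and on $\F p$ respectively. By induction they agree on all formulas that omit the operator in question.
\end{example}

\ourparagraph{Axiom System} The system TAS is given in Table \ref{tbl:axioms}. Axioms A1--A3 transcribe Definition \ref{def:model}, and FM and BM come from Proposition \ref{pro:closure}. The self-defense axiom SD is the only one that mentions both attack and belief. We write $\Phi\vdash\varphi$ if $\bigwedge\Phi_0\to\varphi$ is a theorem for some finite $\Phi_0\subseteq\Phi$.

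\begin{table}[ht]
\centering
\caption{The axiom system TAS}\label{tbl:axioms}
\smallskip
\begin{tabular}{r@{\;\;}l}
\toprule
\multicolumn{2}{l}{The axiom schemes and rules of S4U}\\
U: & $\lambda\to\forall\lambda$, for basic $\lambda$\\
A1: & $\neg\exists(\Box\varphi\wedge\Box\psi)\leftrightarrow(\varphi\rhd\psi)\vee(\psi\rhd\varphi)$\\
A2: & $(\varphi\rhd\psi)\wedge\forall(\Box\varphi\leftrightarrow\Box\varphi')\wedge\forall(\Box\psi'\to\Box\psi)\to(\varphi'\rhd\psi')$\\
A3: & $(\varphi\rhd\psi)\wedge\exists\Box\psi\to\exists\Box\varphi$\\
N: & $\B\top\wedge\F\top$\\
FC: & $\F\varphi\wedge\F\psi\to\F(\varphi\wedge\psi)$\\
FM: & $\F\chi\wedge\neg\exists(\Box\chi\wedge\psi^*)\to\F\psi$\\
BM: & $\B\varphi\wedge\F\chi\wedge\neg\exists(\Box\varphi\wedge\Box\chi\wedge\psi^*)\to\B\psi$\\
SD: & $(\varphi\rhd\varphi^*)\to\neg\B\varphi^*$\\
\bottomrule
\end{tabular}
\end{table}

Call a set $\Gamma\subseteq\Lang$ \emph{well-founded} if there is no sequence of formulas $\varphi_0,\varphi_1,\ldots$ such that $\B\varphi_0^*\in\Gamma$ and $(\varphi_{n+1}\rhd\varphi_n^*)\in\Gamma$ for all $n$.

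\begin{theorem}[Main theorem]\label{thm:main}
The system TAS is sound, and the following hold for all $\Phi\cup\set{\varphi}\subseteq\Lang$.
\begin{enumerate}
\item If only finitely many attack formulas occur as subformulas in $\Phi$, then
\[\Phi\vdash\varphi\qquad\text{if and only if}\qquad\Phi\models\varphi.\]
\item An arbitrary $\Phi$ is satisfiable if and only if it is included in a well-founded maximal consistent set.
\item Every satisfiable formula has a finite model, and satisfiability of formulas is PSPACE-complete.
\end{enumerate}
All this remains true if $\LFP$ is replaced in Definition \ref{def:belief} by the intersection of all complete, preferred, stable, semi-stable or stage extensions, or by the ideal or the eager extension.
\end{theorem}

\begin{proof}
Soundness is checked in the Appendix, and the last sentence follows from Theorem \ref{thm:collapse}. For the rest we reduce TAS to S4U.

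Regard the basic formulas as unanalysed atoms, so that $\Lang$ becomes a language for S4U. An \emph{interpretation} on a space $X$ assigns an arbitrary subset of $X$ to each atom and each basic formula. The clauses for the Boolean connectives, $\forall$ and $\Box$ then give every $\varphi\in\Lang$ a truth set $|\varphi|$. Put $\op{\varphi}:=\Int|\varphi|$, so that $\op{\varphi^*}=\op{\varphi}^*$.

Let $\Sigma$ contain $\top$ and be closed under subformulas, including those inside basic formulas. Let $\Sigma_0$ consist of $\top$ and the two arguments of each attack formula in $\Sigma$. For a set $S$ put $\widehat{S}:=\set{\psi,\psi^*,\psi^{**}\mid\psi\in S}$. As $\psi^{***}\leftrightarrow\psi^*$ is a theorem of S4U, we can choose for each $\alpha\in\widehat\Sigma$ a formula $\alpha^\dagger\in\widehat\Sigma$ that is S4U-equivalent to $\alpha^*$. For finite $C\subseteq\widehat\Sigma$ put $\kappa_C:=\bigwedge_{\gamma\in C}(\F\gamma\to\Box\gamma)$. Let $\Theta(\Sigma)$ consist of the following formulas, for $\alpha,\beta\in\widehat\Sigma$:
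\begin{itemize}
\item[(T1)] $\forall\lambda\vee\forall\neg\lambda$, where $\lambda$ is $\B\alpha$, $\F\alpha$ or $\alpha\rhd\beta$;
\item[(T2)] axiom N, and the instances of A1--A3 with $\varphi,\varphi',\psi,\psi'\in\widehat\Sigma$;
\item[(T3)] $\neg\exists(\kappa_C\wedge\beta^*)\to\F\beta$ \ and \ $\B\alpha\wedge\neg\exists(\Box\alpha\wedge\kappa_C\wedge\beta^*)\to\B\beta$;
\item[(T4)] $\B\alpha\to\neg\B\alpha^\dagger$ \ and \ $(\alpha\rhd\alpha^\dagger)\to\neg\B\alpha^\dagger$.
\end{itemize}
In (T3) we use only $C=\widehat\Sigma$ if $\Sigma$ is finite, and all finite $C\subseteq\widehat\Sigma$ otherwise.

\begin{lem}\label{lem:theta}
Every member of $\Theta(\Sigma)$ is a theorem of TAS.
\end{lem}

An interpretation and a point $x$ determine the following data, where $\alpha$ and $\beta$ range over $\widehat\Sigma$:
\begin{gather*}
D:=\set{\op{\alpha}\mid\alpha\in\widehat\Sigma},\qquad
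G:=\set{\op{\alpha}\mid x\in|\B\alpha|},\qquad
F:=\set{\op{\alpha}\mid x\in|\F\alpha|},\\
H:=\set{\op{\alpha}\mid\alpha\in\widehat{\Sigma_0}},\qquad
R:=\set{(\op{\alpha},\op{\beta})\in H\times H\mid x\in|\alpha\rhd\beta|}.
\end{gather*}

\begin{lem}\label{lem:truth}
Suppose that an interpretation on $X$ makes $\Theta(\Sigma)$ true at $x$, that some open splits $D$, and that either $H$ is finite or (P3) holds. Then there is a model on $X$ in which $\br{\psi}=|\psi|$ for all $\psi\in\Sigma$.
\end{lem}

An interpretation on $W$ induces one on the double of $W$, with truth sets $|\psi|\times\set{0,1}$. The same formulas are true at $w$ and at $(w,0)$, and $W\times\set{0}$ splits the new $D$. So doubling always secures the second hypothesis of Lemma \ref{lem:truth}.

\smallskip
\emph{Item 1.} Suppose $\Phi\nvdash\varphi$, and let $\Sigma$ be the set of subformulas of $\Phi\cup\set{\neg\varphi,\top}$. By Lemma \ref{lem:theta}, the set $\Phi\cup\set{\neg\varphi}\cup\Theta(\Sigma)$ is consistent in TAS, hence in S4U. By Fact \ref{fact:s4u} some interpretation makes it true at a point. Pass to the double. Since $\Sigma_0$ is finite, so is $H$, and Lemma \ref{lem:truth} gives a model of $\Phi\cup\set{\neg\varphi}$.

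\smallskip
\emph{Item 2.} The formulas true at a point of a model form a maximal consistent set. This set is well-founded, since otherwise the opens $t_n=\Int\br{\varphi_n}$ would form a defense chain with $t_0^*\in\LFP$, against Theorem \ref{thm:collapse}. Conversely, let $\Gamma$ be maximal consistent and well-founded, and take $\Sigma=\Lang$. Then $\Theta(\Sigma)\subseteq\Gamma$. Take an interpretation on a double that makes $\Gamma$ true at a point $x$. By maximality, the formulas true at $x$ are exactly those in $\Gamma$. If $h_n=\op{\varphi_n}$ were a sequence violating (P3), then $\B\varphi_0^*\in\Gamma$ by N and BM, and $(\varphi_{n+1}\rhd\varphi_n^*)\in\Gamma$ for all $n$ by A2. So (P3) holds, and Lemma \ref{lem:truth} gives a model of $\Gamma$.

\smallskip
\emph{Item 3.} Let $\Sigma$ be the set of subformulas of $\varphi$ together with $\top$, and put $\varphi':=\varphi\wedge\bigwedge\Theta(\Sigma)$. A model of $\varphi$ gives an interpretation satisfying $\varphi'$, by soundness and Lemma \ref{lem:theta}. Conversely, if some interpretation satisfies $\varphi'$, then so does one on a finite space. Doubling it and applying Lemma \ref{lem:truth} gives a finite model of $\varphi$. If $\varphi$ has length $n$, then $\Theta(\Sigma)$ has $O(n^4)$ members, each of length $O(n^2)$. So $\varphi\mapsto\varphi'$ is a polynomial-time reduction to S4U-satisfiability, which is in PSPACE. For hardness, note that every space carries an attack relation: let each non-empty open attack all opens disjoint from it, and let $\emptyset$ attack only itself. Hence a formula in $\forall$ and $\Box$ alone has a model if and only if it is S4U-satisfiable.
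\end{proof}

\ourparagraph{Completeness over a Fixed Space} Lemma \ref{lem:truth} leaves the topology untouched. Completeness results for $\forall$ and $\Box$ over a given space therefore transfer to $\Lang$ whenever splitting opens are available.

\begin{theorem}\label{thm:spaces}
Let $\mathsf{Prop}$ be countably infinite.
\begin{enumerate}
\item Items 1 and 2 of Theorem \ref{thm:main} remain true if all models are required to be based on $\mathbb{Q}$, and likewise for the Cantor space.
\item Let $X$ be a Hausdorff space without isolated points, and let $\Lambda_X$ consist of the $\Lang$-instances of the formulas in $\forall$ and $\Box$ that are valid on $X$. A formula $\varphi\in\Lang$ is valid in all models on $X$ if and only if $\Lambda_X\vdash\varphi$. In particular, for $n\geq 1$, the formulas valid in all models on $\mathbb{R}^n$ are the theorems of TAS extended with $\mathrm{Con}$.
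\end{enumerate}
\end{theorem}

\ourparagraph{The Language with Grounded Belief Alone} Let $\Lang_\B$ be the fragment whose only non-Boolean operator is $\B$. The system ABBS of \cite{SSV17} has the tautologies, modus ponens, the rule RE (from $\varphi\leftrightarrow\psi$ infer $\B\varphi\leftrightarrow\B\psi$), the axiom $\B\top$ and the schemes
\begin{align*}
\text{M: }&\B(\varphi\wedge\psi)\to\B\varphi\wedge\B\psi, & \text{D: }&\B\varphi\to\neg\B\neg\varphi,\\
\text{4: }&\B\varphi\to\B\B\varphi, & \text{5: }&\neg\B\varphi\to\B\neg\B\varphi.
\end{align*}
The proof of \cite[Theorem 4.1]{SSV17} assumes that ABBS is complete for \emph{uniform} neighborhood models, in which all worlds have the same neighborhoods. Without closure under conjunction, however, 4 and 5 are too weak for this. Let ABBS$^+$ be the result of replacing them with
\[
4^+\!:\ \B\psi\wedge\B\varphi\to\B(\psi\wedge\B\varphi),\qquad\quad
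5^+\!:\ \B\psi\wedge\neg\B\varphi\to\B(\psi\wedge\neg\B\varphi).
\]
These play the role of the pullout axioms of evidence logic \cite{BFP14}. Taking $\psi=\top$ recovers 4 and 5.

\begin{theorem}\label{thm:abbs}
The valid formula $\B p\wedge\B q\to\B(p\wedge\B q)$ is not a theorem of ABBS. The system ABBS$^+$ is sound and strongly complete for $\Lang_\B$ with respect to topological argumentation models.
\end{theorem}

%****************************************************************
\section{Failure of Compactness}\label{sec:compact}
%****************************************************************

The restriction in item 1 of Theorem \ref{thm:main} is forced by the semantics. Consider
\[
\Phi_\infty:=\set{\B p_0^*}\cup\set{p_{n+1}\rhd p_n^*\mid n\in\mathbb{N}}.
\]
The first formula says that the argument for $p_0$ is defeated. The others say that its defense can be continued forever. Any finite number of them leaves open that the defense runs out later.

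\begin{pro}\label{pro:compact}
The set $\Phi_\infty$ is unsatisfiable, but each of its finite subsets is satisfiable. Moreover, the set of indices of unsatisfiable recursively enumerable subsets of $\Lang$ is $\Pi^1_2$-complete.
\end{pro}

By the first claim, no sound system with finite proofs is strongly complete for all of $\Lang$. By the second, adding a recursively given family of rule instances with countably many premises does not help, since derivability from a recursively enumerable set would then be $\Pi^1_1$. The condition in item 2 of Theorem \ref{thm:main} is $\Sigma^1_2$, so it has the least possible logical complexity.

%****************************************************************
\section{Conclusion and Future Work}\label{sec:conclusion}
%****************************************************************

We have axiomatized topological argumentation models in a language that speaks about their topology, their attack relation and both notions of belief derived from it. Reasoning in this language has the same complexity as reasoning about evidence alone. The choice among the eight argumentation semantics considered here has no effect on what the agent skeptically believes. In particular, closure under conjunction cannot be regained by passing from grounded to preferred or stable semantics.

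Two questions remain. Our language can say that a proposition is supported in some preferred extension, but it has no operator saying that several propositions are supported in the same one, and we do not know an axiomatization of such an operator. Second, our reduction to S4U uses the fact that attack does not vary from world to world. Agents who are uncertain about each other's attack relations will require a different argument.

\appendix

%****************************************************************
\section*{Appendix}
%****************************************************************

\begin{ap}{Proof of Proposition \ref{pro:closure}}
First, $E$ attacks an open $s$ if and only if $s$ is disjoint from some $g\in E$. Indeed, if $s\cap g=\emptyset$, then either $g\att s$, or $s\att g$ and $E$ attacks $s$ because it defends $g$. The converse is condition 1.

Suppose $g\in E$ is disjoint from $t^*$. Every attacker of $t$ is included in $t^*$, so it is disjoint from $g$ and is attacked by $E$. Hence $t\in d(E)=E$. Conversely, if $t\in E$ then $t$ is a member disjoint from $t^*$. This proves the second claim. Upward closure follows because $g\subseteq t$ implies $g\cap t^*=\emptyset$, and the claim about $t^{**}$ follows because $t^{***}=t^*$. Finally, $E$ attacks $t$ if and only if some member of $E$ is included in $t^*$, that is, if and only if $t^*\in E$.
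\end{ap}

\begin{ap}{Proof of Theorem \ref{thm:collapse}}
We use Fact \ref{fact:dung} and Proposition \ref{pro:closure} throughout.

\emph{Item 1.} Let $E$ be preferred, and suppose that $t$ is outside its range. Then $t^*\notin E$ and $t^{**}\notin E$. These two opens are disjoint, so one of them, call it $s$, attacks the other, which is $s^*$. Since $s^*\notin E$ and $X\in E$, the open $s$ is non-empty. Since $E$ is closed upwards and $s^*\notin E$, the open $s$ meets every member of $E$. So $E\cup\set{s}$ is conflict-free. By condition 2, $s$ attacks every open included in $s^*$, hence each of its own attackers. So $E\cup\set{s}$ is admissible, contradicting maximality. Thus preferred and stable extensions coincide. In particular a stable extension exists, so the maximal range, among complete as well as among conflict-free families, is $\tau$. The semi-stable and stage extensions are therefore the stable ones.

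\emph{Item 2.} Suppose $t^*\notin\LFP$ and put $t_0:=t$. Given $t_n$ with $t_n^*\notin\LFP=d(\LFP)$, choose an attacker $t_{n+1}$ of $t_n^*$ that $\LFP$ does not attack. Then $t_{n+1}^*\notin\LFP$, so the construction continues and yields a defense chain.

Next let $(t_n)$ be any defense chain for $t$. No $t_n$ is empty, as $\emptyset^*=X$ has no attackers. From $t_{n+1}\cap t_n^*=\emptyset$ we get $t_n^*\subseteq t_{n+1}^*$. If $m\leq n$ and $t_m\cap t_n=\emptyset$, then $t_n\subseteq t_m^*\subseteq t_n^*$, which is impossible. So $\set{t_n\mid n\in\mathbb{N}}$ is conflict-free. Every attacker of $t_n$ is included in $t_n^*$ and so is attacked by $t_{n+1}$. The family is thus admissible, and $t$ lies in a preferred extension.

Finally, a preferred extension containing $t$ omits $t^*$ and includes $\LFP$, so $t^*\notin\LFP$.

\emph{Item 3.} If $t\notin\LFP$ then $t^{**}\notin\LFP$, so by item 2 some preferred extension contains $t^*$ and omits $t$. Hence the preferred extensions intersect in $\LFP$. By item 1, so do the stable, semi-stable and stage extensions. As $\LFP$ is admissible, it is also the ideal and the eager extension. The case of complete extensions is in Fact \ref{fact:dung}.
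\end{ap}

\begin{ap}{Proof of Theorem \ref{thm:rep}}
Let $e$ split $D$. The letter $f$ always denotes a finite intersection of members of $F$. Finitely many instances of $\preceq$ can be witnessed by the same $f$, and $s\subseteq t$ implies $s\preceq t$. The intended grounded extension is
\[
L:=\set{t\in\tau\mid g\preceq t\text{ for some }g\in G\cup\set{e}}.
\]
It includes $G\cup\set{e}$, it is closed upwards, and $t\in L$ if and only if $t^{**}\in L$.

\smallskip
\emph{Step 1: any two members of $L$ intersect.} We first show that
\begin{equation}\label{eq:meet}
g\cap g'\cap f\neq\emptyset\qquad\text{for all }g,g'\in G\cup\set{e}\text{ and all }f.
\end{equation}
If this fails with $g,g'\in G$, then $g\cap f\subseteq(g')^*$, so $g\preceq(g')^*$. By (P1) we get $(g')^*\in G$, against (P2). Taking $g'=X$ shows that $g\cap f\neq\emptyset$ for $g\in G$, and in particular $f\neq\emptyset$. The cases involving $e$ now follow because $e$ splits $D$.

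Suppose $g\preceq s$ and $g'\preceq t$, with $g,g'\in G\cup\set{e}$ and common witness $f$, and suppose $s\cap t=\emptyset$. Then $t\subseteq s^*$, so $g\cap f\cap t=\emptyset$ and $g\cap f\subseteq t^*$. Hence $g\cap g'\cap f\subseteq g'\cap f\cap t^*=\emptyset$, against \eqref{eq:meet}. This proves the claim, and in particular $\emptyset\notin L$.

\smallskip
\emph{Step 2: for $u\in D$, the statements $u\in G$, $u\in L$ and $(u^*\cap e)^*\in L$ are equivalent.} Each implies the next, as $u\subseteq(u^*\cap e)^*$. If $(u^*\cap e)^*\in L$, then $g\cap f\cap u^*\cap e=\emptyset$ for some $g\in G\cup\set{e}$ and some $f$. If $g=e$ we may replace it by $X$, so assume $g\in G$. Since $e$ splits $D$, it follows that $g\cap f\cap u^*=\emptyset$. Thus $g\preceq u$, and $u\in G$ by (P1).

\smallskip
\emph{Step 3: for $u\in D$, we have $u\in F$ if and only if $t\cap u\in L$ for all $t\in L$.} The open $u\cap(t\cap u)^*$ is disjoint from $t$, so it is included in $t^*$. Hence, if $u\in F$ and $f$ witnesses $g\preceq t$, then $f\cap u$ witnesses $g\preceq t\cap u$. This proves one direction.

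For the other, take $t=e$. Then $g\cap f\cap(e\cap u)^*=\emptyset$ for some $g\in G\cup\set{e}$ and some $f$. We cannot have $g\in G$, because $e^*\subseteq(e\cap u)^*$ would meet the non-empty set $g\cap f$. So $g=e$, and $u^*\subseteq(e\cap u)^*$ gives $e\cap f\cap u^*=\emptyset$. Since $e$ splits $D$, we get $f\cap u^*=\emptyset$. Thus $X\preceq u$, and $u\in F$ by (P1).

\smallskip
\emph{Step 4: ranks.} If $g\in G\cap H$ and $h\mathrel{R}g$, then $g\subseteq h^*$, so $h^*\in G\cap H$. Call such an $h^*$ a predecessor of $g$. There is no infinite sequence $g_0,g_1,\ldots$ in which each $g_{n+1}$ is a predecessor of $g_n$: writing $g_{n+1}=h_n^*$ with $h_n\mathrel{R}g_n$, the sequence $(h_n)$ would violate (P3). So we can define ordinals
\[
\rho(g):=\sup\set{\rho(h^*)+1\mid h\mathrel{R}g}\qquad(g\in G\cap H).
\]
If $g\subseteq g'$, then $h\mathrel{R}g'$ implies $h\mathrel{R}g$, so $\rho(g')\leq\rho(g)$. For $t\in L$ put
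\[
r(t):=\sup\set{\rho(g)\mid g\in G\cap H,\ t\subseteq g}.
\]
Then $r$ extends $\rho$, and $t\subseteq t'$ implies $r(t')\leq r(t)$.

\smallskip
\emph{Step 5: the attack relation.} Define
\[
s\att t\quad\text{iff}\quad
\begin{cases}
t\subseteq k\text{ for some $k\in H$ with }s\mathrel{R}k, & \text{if }s\in H,\\
s\cap t=\emptyset,\text{ and either }t\notin L\text{ or }r(s^*)<r(t), & \text{if }s\notin H.
\end{cases}
\]
In the second clause $r(s^*)$ is defined when it is needed, since $t\in L$ and $t\subseteq s^*$ give $s^*\in L$. By condition 2 for $R$, the restriction of $\att$ to $H$ is $R$.

Condition 3 follows from the same condition for $R$, together with $\emptyset\in H\setminus L$. Condition 2 is immediate for $s\in H$. If $s\notin H$, $s\att t$ and $t'\subseteq t$, then either $t'\notin L$, or else $t\in L$ and $r(s^*)<r(t)\leq r(t')$. In both cases $s\att t'$.

For condition 1, attack clearly implies disjointness. Let $s\cap t=\emptyset$. If both are in $H$, use condition 1 for $R$. If neither is, then by Step 1 one of them is outside $L$, and it is attacked by the other. There remains, up to symmetry, the case $s\notin H$ and $t\in H$. If $t\notin L$ then $s\att t$, so assume $t\in L$. Then $t\in G\cap H$ by Step 2. If $t\mathrel{R}t^*$, then $t\att s$ because $s\subseteq t^*$. Otherwise $t^*\mathrel{R}t$, so $\rho(t^{**})<\rho(t)$. As $t^{**}\subseteq s^*$, we get $r(s^*)\leq r(t^{**})<r(t)$, and so $s\att t$.

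\smallskip
\emph{Step 6: $L\subseteq\LFP$.} If $t\in L$ and $s\att t$, then $s^*\in L$ and $r(s^*)<r(t)$. For $s\notin H$ this is the definition. For $s\in H$, take $k\supseteq t$ with $s\mathrel{R}k$. Then $k\in L\cap H=G\cap H$, and $r(s^*)=\rho(s^*)<\rho(k)\leq r(t)$. Now argue by induction on $r(t)$. For every attacker $s$ of $t$ we have $s^*\in\LFP$, so $\LFP$ attacks $s$ by Proposition \ref{pro:closure}. Hence $t\in d(\LFP)=\LFP$.

\smallskip
\emph{Step 7: $\LFP\subseteq L$.} By the Knaster--Tarski theorem it suffices to show $d(L)\subseteq L$. Let $t\notin L$. We find an open $s\notin H$ with $s\cap t=\emptyset$ and $s^*\notin L$. Such an $s$ attacks $t$. It also meets every member of $L$, so $L$ does not attack it, and $t\notin d(L)$.

If $t^*\notin H$, take $s:=t^*$, noting that $t^{**}\notin L$. If $t^*\in H$, take $s:=t^*\cap e$. Step 2 with $u=t^{**}$ gives $s^*\notin L$. Since $t^{**}\notin L$, we have $t^*\neq\emptyset$, and so $s\neq\emptyset$ by splitting. But $s$ is disjoint from $e^*$, which meets every non-empty member of $D$. Hence $s\notin H$.

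\smallskip
Thus $\LFP=L$. By Steps 2 and 3, the grounded and the fully grounded beliefs in $D$ are as required.
\end{ap}

\begin{ap}{Proof of soundness in Theorem \ref{thm:main}}
The S4U part is sound on every space. Axiom U holds because the truth of a basic formula does not depend on the point. Axioms A1--A3 follow from Definition \ref{def:model}. Axioms N and FC follow from $X\in\LFP$ and the description of the two beliefs after Proposition \ref{pro:closure}.

Let $a,b,c$ be the interiors of $\br{\varphi},\br{\psi},\br{\chi}$. Under the antecedent of BM, the open $a\cap c$ is in $\LFP$ and is disjoint from $b^*$, so $b\in\LFP$. Under the antecedent of FM, let $g\in\LFP$. Then $g\cap c\in\LFP$, and $g\cap c\cap(g\cap b)^*\subseteq c\cap b^*=\emptyset$, so $g\cap b\in\LFP$. For SD, if $a\att a^*$ then $a,a,a,\ldots$ is a defense chain, so $a^*\notin\LFP$ by Theorem \ref{thm:collapse}.
\end{ap}

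\begin{ap}{Proof of Lemma \ref{lem:theta}}
From U, S5 reasoning gives $\exists\lambda\to\forall\lambda$, which is (T1). The formulas (T2) are axioms.

For (T3), fix $C'\subseteq C$. Let $\chi:=\bigwedge C'$, with $\bigwedge\emptyset=\top$, and let $\pi$ be the conjunction of $\F\gamma$ for $\gamma\in C'$ and $\neg\F\gamma$ for $\gamma\in C\setminus C'$. By N and FC we have $\vdash\pi\to\F\chi$. By (T1) we have $\vdash\pi\to\forall\pi$, and hence $\vdash\pi\to\forall(\kappa_C\leftrightarrow\Box\chi)$. By FM and BM, $\pi$ therefore implies both formulas in (T3). The disjunction of the formulas $\pi$ over all $C'$ is a tautology.

For (T4), axiom A2 allows S4U-equivalent formulas to be exchanged as arguments of $\rhd$. Axiom BM with $\chi=\top$ does the same for $\B$, and also gives $\B\alpha\to\B\alpha^{**}$. The second formula of (T4) thus follows from SD. For the first, A1 gives $(\alpha^*\rhd\alpha^{**})\vee(\alpha^{**}\rhd\alpha^*)$. The left disjunct implies $\neg\B\alpha^{**}$ by SD, hence $\neg\B\alpha$. The right one is equivalent to $\alpha^{**}\rhd\alpha^{***}$, so it implies $\neg\B\alpha^{***}$, hence $\neg\B\alpha^\dagger$.
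\end{ap}

\begin{ap}{Proof of Lemma \ref{lem:truth}}
We check that $(D,H,R,G,F)$ is a blueprint. Both $D$ and $H$ contain $X=\op{\top}$ and are closed under $^*$, and $X\in G\cap F$ by N. By (T1), each of $|\B\alpha|$, $|\F\alpha|$ and $|\alpha\rhd\beta|$ is $X$ or $\emptyset$. So $|\kappa_C|$ is the intersection of those $\op{\gamma}$ with $\gamma\in C$ and $x\in|\F\gamma|$. Every finite intersection of members of $F$ thus includes $|\kappa_C|$ for one of the sets $C$ used in (T3). Hence (T3) yields:
\begin{itemize}
\item if $x\in|\B\alpha|$ and $\op{\alpha}\preceq\op{\beta}$, then $x\in|\B\beta|$;
\item if $X\preceq\op{\beta}$, then $x\in|\F\beta|$.
\end{itemize}
This gives (P1). Since $u\preceq u$ always holds, and $X\preceq u$ holds for $u\in F$, it also gives the first two of the following equivalences:
\begin{equation}\label{eq:welldef}
\op{\beta}\in G\iff x\in|\B\beta|,\qquad
\op{\beta}\in F\iff x\in|\F\beta|,\qquad
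\op{\alpha}\mathrel{R}\op{\beta}\iff x\in|\alpha\rhd\beta|.
\end{equation}
The third, for $\op{\alpha},\op{\beta}\in H$, follows from A2. Conditions 1 and 2 for $R$ now follow from A1 and A2. By A3, $\emptyset$ is not $R$-related to any non-empty set, and with condition 1 this gives condition 3. By (T4) and \eqref{eq:welldef}, (P2) holds, and no $h\in H$ satisfies both $h\mathrel{R}h^*$ and $h^*\in G$.

Suppose that $H$ is finite and that $(h_n)$ violates (P3). Then $h_0^*\subseteq h_1^*\subseteq\cdots$, and all these sets are in $G$ by (P1). For some $n$ we have $h_n^*=h_{n+1}^*$, so $h_{n+1}\mathrel{R}h_{n+1}^*$, which we have just excluded. So (P3) holds under either hypothesis.

Take the attack relation of Theorem \ref{thm:rep}, and put $V(p):=|p|$. We show $\br{\psi}=|\psi|$ by induction on $\psi\in\Sigma$. Only basic formulas need an argument. By the induction hypothesis $\Int\br{\alpha}=\op{\alpha}$ for each argument $\alpha$ of $\psi$. This open is in $D$, and it is in $H$ if $\psi$ is an attack formula. By Theorem \ref{thm:rep} and \eqref{eq:welldef}, $x\in\br{\psi}$ if and only if $x\in|\psi|$. As each of the two sets is $X$ or $\emptyset$, they are equal.
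\end{ap}

\begin{ap}{Proof of Theorem \ref{thm:spaces}}
\emph{Item 1.} There are countably many basic formulas. By Fact \ref{fact:s4u}, the interpretations used for items 1 and 2 of Theorem \ref{thm:main} can therefore be taken on $\mathbb{Q}$, or on the Cantor space. Each of these spaces is homeomorphic to its double.

\emph{Item 2.} The members of $\Lambda_X$ are valid in all models on $X$, which gives one direction. Suppose $\Lambda_X\nvdash\varphi$, and let $\Sigma$ consist of $\top$ and the subformulas of $\varphi$. By Lemma \ref{lem:theta}, the formula $\bigwedge\Theta(\Sigma)\to\varphi$ is not in $\Lambda_X$. So some interpretation on $X$ makes $\Theta(\Sigma)$ true and $\varphi$ false at some point. The associated family $D$ is finite. Let $o_1,\ldots,o_m$ be the non-empty intersections of its members. Each $o_i$ is infinite, so we can choose $2m$ distinct points $y_i,z_i\in o_i$, and then pairwise disjoint open neighborhoods of these points. Let $e$ be the union of the neighborhoods of the $y_i$. Then $y_i\in e$ and $z_i\in e^*$ for all $i$, so $e$ splits $D$. Lemma \ref{lem:truth} gives a model on $X$ refuting $\varphi$. The claim about $\mathbb{R}^n$ follows by Fact \ref{fact:s4u}.
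\end{ap}

\begin{ap}{Proof of Theorem \ref{thm:abbs}}
In any model $\br{\B\varphi}$ is $X$ or $\emptyset$, so $4^+$ and $5^+$ are valid. The rest of ABBS$^+$ is sound because $\LFP$ contains $X$ and is conflict-free.

For underivability, consider the neighborhood frame on $\set{0,1,2,3}$ with
\[
\mathcal{N}(0)=\set{P\mid P\text{ contains at least two of }1,2,3},\qquad
\mathcal{N}(i)=\set{P\mid i\in P}\quad(i=1,2,3),
\]
where $\B\varphi$ is true at $w$ when the truth set of $\varphi$ is in $\mathcal{N}(w)$. Each $\mathcal{N}(w)$ is closed upwards and contains exactly one set from each complementary pair. So M, $\B\top$ and $\B\neg\varphi\leftrightarrow\neg\B\varphi$ are valid in the frame, and RE preserves validity. The formulas $\varphi$ and $\B\varphi$ agree on $\set{1,2,3}$, and membership of $P$ in $\mathcal{N}(w)$ depends only on $P\cap\set{1,2,3}$. So $\B\B\varphi\leftrightarrow\B\varphi$ is valid too. These two equivalences yield D, 4 and 5, and hence all theorems of ABBS are valid in the frame. Now let $p$ denote $\set{1,2}$ and $q$ denote $\set{2,3}$. Then $\B p\wedge\B q$ is true at $0$, while $p\wedge\B q$ denotes $\set{2}\notin\mathcal{N}(0)$.

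For strong completeness, let $\Gamma\subseteq\Lang_\B$ be maximal ABBS$^+$-consistent. Let $\Gamma_0$ consist of its members of the form $\B\chi$ or $\neg\B\chi$. Let $W$ be the discrete space of maximal consistent sets including $\Gamma_0$, and put $[\varphi]:=\set{\Delta\in W\mid\varphi\in\Delta}$. We claim that
\begin{equation}\label{eq:mono}
\text{if }\B\varphi\in\Gamma\text{ and }[\varphi]\subseteq[\psi],\text{ then }\B\psi\in\Gamma.
\end{equation}
By Lindenbaum's lemma there are $\lambda_1,\ldots,\lambda_k\in\Gamma_0$ such that $\varphi\wedge\lambda_1\wedge\cdots\wedge\lambda_k\to\psi$ is a theorem. Applying $4^+$ or $5^+$ once for each $\lambda_i$ gives $\B(\varphi\wedge\lambda_1\wedge\cdots\wedge\lambda_k)\in\Gamma$. Then $\B\psi\in\Gamma$ by RE and M.

Put $D:=\set{[\varphi]\mid\varphi\in\Lang_\B}$, $G:=\set{[\varphi]\mid\B\varphi\in\Gamma}$, $F:=\set{W}$, $H:=\set{\emptyset,W}$ and $R:=H\times\set{\emptyset}$. Here $^*$ is complementation and $\preceq$ is inclusion. By \eqref{eq:mono}, (P1) holds, and $[\varphi]\in G$ if and only if $\B\varphi\in\Gamma$. The axioms $\B\top$ and D give $W\in G$ and (P2). Condition (P3) holds because $G\cap H=\set{W}$ and nothing is $R$-related to $W$. Apply Theorem \ref{thm:rep} on the double, with $V(p):=[p]\times\set{0,1}$. Since $[\B\varphi]$ is $W$ if $\B\varphi\in\Gamma$ and is empty otherwise, induction gives $\br{\varphi}=[\varphi]\times\set{0,1}$ for all $\varphi\in\Lang_\B$. So $\Gamma$ is true at $(\Gamma,0)$.
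\end{ap}

\begin{ap}{Proof of Proposition \ref{pro:compact}}
Take an atom $p_s$ for each finite sequence $s\in\mathbb{N}^{<\omega}$. Write $\varepsilon$ for the empty sequence, and $s^-$ for a non-empty $s$ without its last term. For a tree $T\subseteq\mathbb{N}^{<\omega}$ put
\[
\Psi(T):=\set{\B p_\varepsilon^*}\cup\set{p_s\rhd p_{s^-}^*\mid s\in T,\ s\neq\varepsilon}.
\]
We claim that $\Psi(T)$ is satisfiable if and only if $T$ has no infinite branch. If $T$ has an infinite branch, no superset of $\Psi(T)$ is well-founded, so $\Psi(T)$ is unsatisfiable by Theorem \ref{thm:main}.

Suppose that $T$ has none. Let $W:=\mathbb{N}^{<\omega}\cup\set{\infty}$ be discrete, and let $c_s$ be the set of finite sequences having $s$ as an initial segment. Let $D=H$ consist of $\emptyset$, $W$, the sets $c_s$ and their complements. Put $F:=\set{W}$ and $G:=\set{u\in D\mid\infty\in u}$. For disjoint $h,k\in H$ let $h\mathrel{R}k$ in exactly these cases:
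\begin{itemize}
\item $k=\emptyset$;
\item $h\neq\emptyset$ and $\infty\notin k$;
\item $h=c_{s'}$ and $k=W\setminus c_s$, where $s'\in T$ properly extends $s$.
\end{itemize}
Condition 1 holds because one of any two disjoint sets omits $\infty$, and condition 3 is clear. Condition 2 holds because the members of $H$ that contain $\infty$ and are included in $W\setminus c_s$ are the sets $W\setminus c_{s''}$ with $s''$ an initial segment of $s$. Conditions (P1) and (P2) are immediate. In a sequence violating (P3), the sets $h_n^*$ increase, so they all contain $\infty$, and every step falls under the third case. Thus $h_n=c_{s_n}$, where $s_{n+1}\in T$ properly extends $s_n$. This gives an infinite branch of $T$. So we have a blueprint, and Theorem \ref{thm:rep} gives a model of $\Psi(T)$ on the double, with $V(p_s):=c_s\times\set{0,1}$.

Up to renaming of atoms, $\Phi_\infty$ is $\Psi(T)$ for a tree consisting of one infinite branch. Each of its finite subsets is included in $\Psi(T')$ for a finite subtree $T'$. This proves the first statement.

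For the second, being a maximal consistent superset of a given recursively enumerable set is an arithmetical property, and being well-founded is $\Pi^1_1$. By item 2 of Theorem \ref{thm:main}, satisfiability is therefore $\Sigma^1_2$. Now let $A\subseteq\mathbb{N}$ be $\Sigma^1_2$. By the normal form for such sets \cite[Chapter 16]{Rog67}, there is a recursive set $S$ of triples with the following property. For all $m\in\mathbb{N}$ and $z\in\set{0,1}^{\mathbb{N}}$, the set
\[
T_{m,z}:=\set{s\in\mathbb{N}^{<\omega}\mid(m,\,z{\restriction}\mathrm{length}(s),\,s)\in S}
\]
is a tree, and $m\in A$ if and only if $T_{m,z}$ has no infinite branch for some $z$. Take fresh atoms $q_0,q_1,\ldots$. For a finite binary sequence $a$, let $\delta_a$ be the conjunction of the $q_i$ with $a_i=1$ and the $\neg q_i$ with $a_i=0$. Put
\[
\Phi_m:=\set{\B p_\varepsilon^*}\cup\set{\delta_a\to(p_s\rhd p_{s^-}^*)\mid(m,a,s)\in S,\ \mathrm{length}(a)=\mathrm{length}(s)>0}.
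\]
This set is recursive, uniformly in $m$. At a point where the truth values of the $q_i$ are given by $z$, it is true exactly when $\Psi(T_{m,z})$ is true. The atoms $q_i$ do not occur in $\Psi(T_{m,z})$, so their values can be chosen freely. By the claim, $\Phi_m$ is satisfiable if and only if $m\in A$. Hence satisfiability is $\Sigma^1_2$-complete, and unsatisfiability is $\Pi^1_2$-complete.
\end{ap}

\end{document}
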